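\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\da}{^{(\alpha)}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Sharp asymptotics for gradient-free minimization of smooth functions and their derivatives with a fixed number of batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study minimization of a $k$-th order partial derivative of a $\beta$-H\"older function on $[0,1]^d$, $0\le k<\beta$, from $T$ function values observed in Gaussian noise. The queries are chosen in a fixed number $B$ of batches, while the estimator of the minimizer may be updated after every observation. The horizon and the parameters are known. With $\theta=(\beta-k)/(2\beta+d)$, we prove that the minimax cumulative regret is of order
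\[
T^{1-\theta}(\log T)^{\theta^B}(\log\log T)^{\theta-\theta^B}.
\]
The minimax simple regret is of order $(\log_B T/T)^\theta$, where $\log_B$ is the $B$-fold iterated logarithm. For batch sizes fixed in advance, we also find the exact constants in probability. After a normalization given by an optimal recovery problem, the minimax probability that the regret exceeds $c$ tends to $(1-c^{1/\theta})_+$, for each of the two regrets. In particular, two batches already beat the rates that Paquier, Tsybakov, Portier and Kalan state to be optimal among all sequential strategies.
\end{abstract}

\section{Introduction}

A learner queries an unknown $\beta$-H\"older function $f:[0,1]^d\to\R$ at points $X_1,\dots,X_T$ and receives
\[
Y_t=f(X_t)+\xi_t,
\]
where $\xi_t$ is noise. The goal is to minimize a partial derivative $f\da$ of order $k<\beta$. After observation $t$ the learner reports a point $\hat z_t$, which need not be a query point, and incurs the loss
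\[
\rho_t=f\da(\hat z_t)-\min_{x\in[0,1]^d}f\da(x).
\]
We call $\rho_T$ the simple regret and $\sum_{t\le T}\rho_t$ the cumulative regret. Throughout, $\theta=(\beta-k)/(2\beta+d)$, so that $0<\theta<1/2$.

For $k=0$, rates up to logarithmic factors were obtained in \cite{WBS,LWS}. Strongly convex derivatives are treated in \cite{ALT}. The problem above is that of Paquier, Tsybakov, Portier and Kalan \cite{PTPK}. They show that i.i.d.\ queries achieve the expected regrets $O((\log T/T)^\theta)$ and $O(T^{1-\theta}(\log T)^\theta)$. Their Theorem 3 states that no sequential strategy does better. However, its proof bounds $\sum_j\E_{f_j}[f_j^2(X_t)]$ by $\max_j\|f_j\|_\infty^2$, for functions $f_j$ with disjoint supports. This is valid when the law of $X_t$ does not depend on $j$, but not for sequential designs. Indeed, for $k=0$ and $\beta\le1$ the logarithm can be removed by running the algorithm of \cite{AB} on a discretization, cf.\ \cite{BSY}. That algorithm may revise its design after every query.

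We ask how far the bounds of \cite{PTPK} can be improved when the design is revised only $B-1$ times. Our contributions are the following. They hold for Gaussian noise, known parameters, all $\beta>k\ge0$ and $d\ge1$, and every fixed $B\ge1$.
\begin{itemize}
\item The minimax expected cumulative regret is of order $T^{1-\theta}(\log T)^{\theta^B}(\log\log T)^{\theta-\theta^B}$, even if the batch sizes depend on earlier batches. Each additional batch multiplies the exponent of $\log T$ by $\theta$.
\item The minimax expected simple regret is of order $(\log_BT/T)^\theta$. Thus, for $B\ge2$, the cumulative regret is of strictly larger order than $T$ times the simple regret. The case $B=2$ disproves both bounds of \cite[Theorem 3]{PTPK} for all $\beta,k,d$.
\item For batch sizes fixed in advance, we find the limit of the minimax probability that the normalized simple or cumulative regret exceeds any given level. The constant in the normalization is explicit for $\beta\le1$. For $\beta-k>2$ it is $2^{1-2\theta}$ times the classical optimal recovery constant.
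\end{itemize}

Exact constants for sup-norm estimation from passive observations are due to Korostelev \cite{Kor} and Donoho \cite{DonA}, see also \cite{Ber}. Lepski \cite{Lep} treated estimation of the maximal value. For finitely many arms, iterated logarithms and the elimination schedule that produces them appear in \cite{AAAK,JSXC}, at the level of orders of magnitude. In batched bandits \cite{PRCS,GHRZ,LH} the loss is paid at the query points, and a fixed number of batches costs a power of $T$. Here it costs a power of $\log T$.

Our proofs borrow several ideas. Affine estimators are obtained by convex separation as in \cite{DonB}. Randomly chosen candidates are added to a shortlist as in \cite{HKS}. Data-dependent batch sizes are handled by the pigeonhole argument of \cite{GHRZ}. Giving up on an event of fixed probability, in order to spend more on its complement, is familiar from power control \cite{CTB}.

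Section \ref{sec:def} defines the strategies and the normalizations. Sections \ref{sec:up} and \ref{sec:low} state the upper and lower bounds. The proofs are in the appendices.

\section{Definitions and notation}\label{sec:def}

Let $\ell$ be the largest integer strictly less than $\beta$. Fix a multi-index $\alpha$ with $\|\alpha\|_1=k\le\ell$, and put $\gamma=\beta-\ell$ and $s=\beta-k$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L_2(\R^d)$. For a $C^\ell$ function $u$ on a cube or on $\R^d$, let
\[
[u]=\max_{\|\nu\|_1=\ell}\ \sup_{x\ne y}\frac{|u^{(\nu)}(x)-u^{(\nu)}(y)|}{|x-y|^\gamma}.
\]
As in \cite{PTPK}, $\Sigma=\Sigma(\beta,L)$ is the set of $f\in C^\ell([0,1]^d)$ with $\max_{\|\nu\|_1\le\ell}\|f^{(\nu)}\|_\infty+[f]\le L$. For $f\in\Sigma$ we put $g=f\da$, fix a minimizer $x^*$ of $g$, and set $g_*=g(x^*)$. Limits are taken as $T\to\infty$. Constants $C$ and the terms $O(\cdot)$, $o(\cdot)$ are uniform in $f$.

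\begin{Definition}[Strategies with $B$ batches]
Let $\tau$ denote the learner's randomization. A strategy is in $\overline\Pi_{T,B}$ if there are times $0=T_0\le T_1\le\dots\le T_B=T$ such that $T_r$ and $(X_t)_{T_{r-1}<t\le T_r}$ are measurable functions of $\tau$ and the first $T_{r-1}$ observations. The estimator $\hat z_t$ is a measurable function of $\tau$ and the first $t$ observations. The strategy is in $\Pi_{T,B}$ if, in addition, the $T_r$ are deterministic.
\end{Definition}

Strategies may depend on $T,\beta,L$ and the noise level $\sigma>0$. The case $B=1$ consists of all passive designs, including that of \cite{PTPK}. We use one of two assumptions.
\begin{description}
\item[Assumption 1] The $\xi_t$ are i.i.d., independent of $\tau$, and $\E e^{x\xi_t}\le e^{\sigma^2x^2/2}$ for all $x\in\R$.
\item[Assumption 2] The $\xi_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $\tau$.
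\end{description}

Let $\cH=\{u\in C^\ell(\R^d):[u]\le1\}$, and define
\begin{align*}
\kappa&=\sup\Big\{\inf_{x\in\R^d}u\da(x)-v\da(0):\ u,v\in\cH,\ \|u-v\|\le1\Big\},\\
\kappa_0&=\sup\big\{\psi\da(0):\ \psi\in\cH,\ \|\psi\|\le1\big\}.
\end{align*}
The second quantity is the optimal recovery constant that appears in sup-norm estimation \cite{DonA}. If the bound $1$ on the norm is replaced by $\varrho>0$, both suprema are multiplied by $\varrho^{2\theta}$. This follows from the rescaling $u\mapsto h^\beta u(\cdot/h)$.

\begin{Proposition}\label{prop:kappa}
We have $0<\kappa_0\le\kappa\le2^{1-2\theta}\kappa_0<\infty$. If $\beta-k>2$, then $\kappa=2^{1-2\theta}\kappa_0$. If $\beta\le1$, then
\[
\kappa=\kappa_0=\Big(\frac{(\beta+d)(2\beta+d)}{2\beta^2\,\mathrm{vol}(\mathbb B_d)}\Big)^\theta,
\]
where $\mathbb B_d$ is the Euclidean unit ball.
\end{Proposition}

Put $\omega(x)=\kappa L^{1-2\theta}(2\sigma^2x)^\theta$ and, for $r\ge1$,
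\[
\lambda_1=\Gamma_1=\frac{d\log T}{2\beta+d},\qquad \lambda_{r+1}=\log\lambda_r,\qquad \mu_r=(1-\theta^r)\lambda_2,\qquad \Gamma_{r+1}=\Gamma_r^\theta\mu_r^{1-\theta}.
\]
Our normalizations are
\begin{align*}
\varphi_T&=\omega(\lambda_B/T)\asymp(\log_BT/T)^\theta,\\
\Phi_T&=T\omega(\Gamma_B/T)\asymp T^{1-\theta}(\log T)^{\theta^B}(\log\log T)^{\theta-\theta^B}.
\end{align*}
The normalized regrets are $\cR^S=\rho_T/\varphi_T$ and $\cR^C=\sum_{t\le T}\rho_t/\Phi_T$. For example, if $d=\beta=1$ and $B=2$, then
\[
\varphi_T\sim\Big(\frac{3L\sigma^2\log\log T}{T}\Big)^{1/3},\qquad
\Phi_T\sim(L\sigma^2T^2)^{1/3}\big(4\log T\,(\log\log T)^2\big)^{1/9}.
\]

For the cumulative regret, the batches will end at the times
\[
t_B=T,\qquad t_r=\lceil t_{r+1}(\mu_r/\Gamma_r)^\theta\rceil\quad(1\le r<B),\qquad t_0=0.
\]
Since $t_{r+1}/t_r\sim(\Gamma_r/\mu_r)^\theta=\Gamma_{r+1}/\mu_r$, we have
$t_r\omega(\Gamma_r/t_r)\sim t_{r+1}\omega(\mu_r/t_r)\sim t_{r+1}\omega(\Gamma_{r+1}/t_{r+1})$. Hence, for $1\le r<B$,
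\begin{equation}\label{eq:grid}
t_1\omega(\lambda_1/t_1)\sim t_{r+1}\omega(\mu_r/t_r)\sim\Phi_T,\qquad t_{r+1}/t_r\asymp(\lambda_1/\lambda_2)^{\theta^r}.
\end{equation}
As $\sum_{r\ge1}\theta^r<1$, we also have $t_1\ge T/\lambda_1$ for large $T$.

A pair $(n,\lambda)$ depending on $T$ is \emph{admissible} if $T/\lambda_1\le n\le T$, $\lambda\le\lambda_1$ and $\lambda\to\infty$. With such a pair we associate two bandwidths $h$ and $b$:
\begin{equation}\label{eq:band}
h^{2\beta+d}=\frac{2\sigma^2\lambda}{L^2n},\qquad \frac1b=\Big\lceil\Big(\frac n{\sqrt\lambda}\Big)^{\frac1{2\beta+d}}\Big\rceil .
\end{equation}
Then $\omega(\lambda/n)=\kappa Lh^s$ and $b^s\asymp\lambda^{-\theta/2}\omega(\lambda/n)$.

\section{Upper bound}\label{sec:up}

The strategies rest on a screening step. Roughly speaking, $n$ non-adaptive queries confine an isolated well of depth $\omega(\lambda/n)$ to a fraction $e^{-\lambda}$ of the cube. If there are many near-optimal locations instead, a small random set contains one of them.

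\subsection{Screening}

Let $Q=\lceil\exp(\lambda_2^2)\rceil$. This number is $T^{o(1)}$ and eventually exceeds every power of $\log T$. Divide $[0,1]^d$ into closed cubes of side $H$, called \emph{blocks}, where $1/H=\lceil T^{1/(2\beta+d)}/Q\rceil$. Define the deterministic number $\Delta=\Delta_T(f)\ge0$ so that $g_*+\Delta$ is the $Q^2$-th smallest of the minima of $g$ over the blocks.

The \emph{reserve} is the union of the blocks touching the boundary of $[0,1]^d$ and of $\lceil H^{-d}/Q\rceil$ blocks drawn independently and uniformly. Its volume is $O(1/Q)$. Let $\mathcal E$ be the event that it contains a point where $g\le g_*+\Delta$. Then
\begin{equation}\label{eq:reserve}
\PP(\mathcal E^c)\le(1-Q^2H^d)^{H^{-d}/Q}\le e^{-Q}=o(1/T).
\end{equation}

A \emph{profile} is a positive continuous $1$-periodic function $w$ on $\R$. The learner draws one uniform variable $U$ on $[0,1]$. With $\varepsilon=H/Q^2$, the \emph{$(n,w)$-sample} queries each point $z\in\varepsilon\mathbb Z^d\cap[0,1]^d$ exactly $\lceil n\varepsilon^dw(z_1+U)\rceil$ times. For $n\ge T/\lambda_1$ we have $n\varepsilon^d\to\infty$, so this sample has size $n(\int_0^1w+o(1))$, uniformly in $U$. Put $W=w(x_1^*+U)$. Its law is that of $w(U)$, whatever $f$ is.

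Finally, \emph{cells} are the closed cubes of the regular partition of $[0,1]^d$ with side $b$. We identify a family of cells with its union.

\begin{Proposition}[Screening]\label{prop:screen}
Let Assumption 1 hold. Fix a profile $w$, a number $\eta>0$ and an admissible pair $(n,\lambda)$. Put $M=\lceil b^{-d}e^{-\lambda}\rceil+Q^{d+3}$. From the $(n,w)$-sample and a pilot sample of $o(n)$ deterministic points not depending on $w$, one can select $2M$ cells with the following property. Let $\cS$ consist of these cells and of the cells meeting the reserve. For $T$ large and every $f\in\Sigma$, there is a random variable $\zeta\ge0$ with $\E\zeta\le\eta$ such that, on $\mathcal E$,
\begin{equation}\label{eq:screen}
\min_\cS g-g_*\le\Delta\,\I\big\{\Delta\le\omega(\lambda/n)(W^{-\theta}+\zeta)\big\}.
\end{equation}
\end{Proposition}

The number $\Delta$ does not depend on $(n,\lambda)$. For this reason the cumulative regret is governed by the maximum of the worst-case costs of the batches, rather than by their sum.

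\subsection{Upper bound for the regret}

\begin{Theorem}[Regret upper bound]\label{th:up}
Let Assumption 1 hold and fix $B\ge1$. For $\cR\in\{\cR^S,\cR^C\}$ and every $c>0$,
\[
\limsup_{T\to\infty}\ \inf_{\Pi_{T,B}}\sup_{f\in\Sigma}\PP_f(\cR>c)\le(1-c^{1/\theta})_+ .
\]
Moreover,
\[
\limsup_{T\to\infty}\ \inf_{\Pi_{T,B}}\sup_{f\in\Sigma}\E_f\cR^C\le1,\qquad
\limsup_{T\to\infty}\ \inf_{\Pi_{T,B}}\sup_{f\in\Sigma}\E_f\cR^S\le\Big(\frac\theta{1+\theta}\Big)^\theta .
\]
\end{Theorem}

The proof is in Appendix \ref{app:up}. The strategy depends on the criterion, including the level $c$. Its weights come from a separation argument, and we make no claim about its running time.

\section{Lower bound}\label{sec:low}

\begin{Theorem}[Lower bound for strategies with $B$ batches]\label{th:low}
Let Assumption 2 hold, and fix $B\ge1$ and $0<c<1$. Then
\begin{align}
\liminf_{T\to\infty}\ \inf_{\overline\Pi_{T,B}}\sup_{f\in\Sigma}\PP_f(\cR^S>c)&\ge1-c^{1/\theta},\label{eq:lowS}\\
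\liminf_{T\to\infty}\ \inf_{\Pi_{T,B}}\sup_{f\in\Sigma}\PP_f(\cR^C>c)&\ge1-c^{1/\theta},\label{eq:lowC}\\
\liminf_{T\to\infty}\ \inf_{\overline\Pi_{T,B}}\sup_{f\in\Sigma}\PP_f(\cR^C>c\kappa_0/\kappa)&\ge(1-c^{1/\theta})/B.\label{eq:lowA}
\end{align}
\end{Theorem}

The proof, in Appendix \ref{app:low}, hides one copy of a function $v$ among many randomly placed copies of a function $u$, where $(u,v)$ nearly attains $\kappa$. The usual flat background $u=0$ gives only $\kappa_0$.

Theorems \ref{th:up} and \ref{th:low}, together with $\E\cR\ge c\,\PP(\cR>c)$, give our main conclusion.

\begin{Corollary}
Let Assumption 2 hold and fix $B\ge1$. For $\cR\in\{\cR^S,\cR^C\}$ and every $c>0$,
\[
\lim_{T\to\infty}\ \inf_{\Pi_{T,B}}\sup_{f\in\Sigma}\PP_f(\cR>c)=(1-c^{1/\theta})_+ .
\]
For $\cR^S$ the same limit holds over $\overline\Pi_{T,B}$. Over either class, the minimax expected simple and cumulative regrets are of order $\varphi_T$ and $\Phi_T$, respectively.
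\end{Corollary}

We do not determine the exact constants in expectation. For the simple regret, maximizing $c(1-c^{1/\theta})$ shows that our two bounds differ by the factor $1+\theta<3/2$. Nor do we determine the limiting probability for the cumulative regret with data-dependent batch sizes. When $\beta\le1$, however, \eqref{eq:lowA} shows that $c=1$ is still the exact threshold for this probability to tend to zero.

\appendix

\section{Proof of the upper bound}\label{app:up}

\paragraph{Interpolation on cells.}
Fix $\binom{d+\ell}{d}$ nodes in the unit cube that are unisolvent for polynomials of degree at most $\ell$, and map them affinely to each cell. A \emph{pass} over a family of cells queries each node of each cell once. After $m$ passes, let $\hat g_j$ be the $\alpha$-derivative of the polynomial interpolating the averaged responses in cell $j$. Let $x_j$ minimize $\hat g_j$ on that cell, and let $e_j$ be the maximum of $|\hat g_j-g|$ there.

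\begin{Lemma}\label{lem:pass}
Let $1/b$ be any positive integer. Make $m$ passes over a fixed family $\cS$ of $N_1$ cells, and let $1\le N_2\le N_1$. The $N_2$-th largest error $e_{(N_2)}$ satisfies
\begin{equation}\label{eq:pass}
\E e_{(N_2)}\le C\Big(b^s+b^{-k}\sqrt{\log(2N_1/N_2)/m}\Big).
\end{equation}
If the $N_2$ cells with the smallest $\hat g_j(x_j)$ are kept, then $\E\min_{j\ \mathrm{kept}}g(x_j)-\min_\cS g$ obeys the same bound.
\end{Lemma}

\begin{proof}
Interpolation reproduces the Taylor polynomial of $f$. Hence $e_j\le C(b^s+b^{-k}\max|\bar\xi|)$, where the maximum is over the noise averages at the nodes of cell $j$. Thus $e_j$ exceeds $C(b^s+b^{-k}\sqrt{x/m})$ with probability at most $Ce^{-x}$. By Markov's inequality for the number of such cells, $e_{(N_2)}$ exceeds this level with probability at most $C(N_1/N_2)e^{-x}$. Integration gives \eqref{eq:pass}.

Let cell $j_0$ contain a minimizer of $g$ on $\cS$. If it is kept, then $g(x_{j_0})\le\min_\cS g+2e_{j_0}$. Otherwise, some kept cell has $e_j\le e_{(N_2)}$, and then $g(x_j)\le\min_\cS g+e_{j_0}+e_{(N_2)}$. Finally, $\E e_{j_0}$ is bounded by \eqref{eq:pass} for a single cell.
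\end{proof}

Apply the lemma to the whole cube with $N_2=1$, on epochs of doubling length $n$, with $b\asymp(\lambda_1/n)^{1/(2\beta+d)}$. Using $\rho_t\le2L$ for $t\le C\lambda_1$, we obtain a passive strategy with
\begin{equation}\label{eq:warm}
\E\rho_t\le C(\lambda_1/t)^\theta,\qquad t\le T.
\end{equation}
This also follows from \cite[Theorem 1]{PTPK}.

\paragraph{An affine bound on a local minimum.}
An \emph{$R$-grid} is the intersection $Z$ of $[-R,R]^d$ with a translate of $\delta\mathbb Z^d$, where $\delta\le1/R$. Put $\langle K,u\rangle_Z=\delta^d\sum_{z\in Z}K(z)u(z)$, and let $\|\cdot\|_Z$ be the associated norm.

\begin{Lemma}\label{lem:affine}
Let $\eta>0$ and $0<a_0\le a_1$. There is $R$ such that, for every $R$-grid $Z$ and every $a\in[a_0,a_1]$, there exist $K\in\R^Z$ and $c_0\in\R$ with the following property. With $q=a^{-1/2}\|K\|_Z$, every $u$ on $[-R,R]^d$ with $[u]\le1$ satisfies
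\begin{equation}\label{eq:affine}
\min_{[-R,R]^d}u\da\le c_0+\langle K,u\rangle_Z\le u\da(0)+\kappa(a^{-\theta}+\eta)-q.
\end{equation}
In particular, $q\le\kappa(a^{-\theta}+\eta)$.
\end{Lemma}

\begin{proof}
Write $\bar\kappa=\kappa(a^{-\theta}+\eta)$. We first show that for large $R$, uniformly in $Z$ and $a$,
\begin{equation}\label{eq:modulus}
[u],[v]\le1,\quad\|u-v\|_Z\le a^{-1/2}\quad\Longrightarrow\quad\min_{[-R,R]^d}u\da-v\da(0)\le\bar\kappa.
\end{equation}
Suppose there are counterexamples $u_R,v_R,Z_R,a_R$ with $R\to\infty$ and $a_R\to a$. Put $\psi_R=u_R-v_R$. On $[-1,1]^d$, this function is within a constant of its Taylor polynomial of degree $\ell$ at $0$. The discrete norms on $[-1,1]^d$ are uniformly equivalent to the $L_2$ norm on such polynomials, for large $R$. So the Taylor coefficients are bounded. By the Arzel\`a--Ascoli theorem, a subsequence of $\psi_R$ converges in $C^\ell_{\rm loc}$ to some $\psi$ with $[\psi]\le2$. Convergence of Riemann sums on compact cubes gives $\|\psi\|\le a^{-1/2}$.

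If $s>2$, the difference in \eqref{eq:modulus} is at most $\psi_R\da(0)$. This tends to $\psi\da(0)\le2^{1-2\theta}\kappa_0a^{-\theta}=\kappa a^{-\theta}$, by Proposition \ref{prop:kappa}. This is a contradiction.

If $s\le2$, then $\ell\le k+1$. Subtract the same polynomial from $u_R$ and $v_R$ so that $\min u_R\da=0$ and $u_R^{(\nu)}(0)=0$ whenever $\|\nu\|_1\le\ell$ and $\nu\not\ge\alpha$ coordinatewise. This does not affect \eqref{eq:modulus}. Now $v_R\da(0)<0$, so $0\le u_R\da(0)\le\psi_R\da(0)\le C$. If $\ell=k+1$, nonnegativity of $u_R\da$ at the coordinate vectors and their negatives gives $|\partial_iu_R\da(0)|\le u_R\da(0)+1$. All Taylor coefficients of $u_R$ at $0$ are therefore bounded. A further subsequence yields $u,v\in\cH$ with $u-v=\psi$, $u\da\ge0$ and $-v\da(0)\ge\kappa(a^{-\theta}+\eta)$. This contradicts the definition of $\kappa$ and proves \eqref{eq:modulus}.

The set
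\[
\big\{((u-v)|_Z,\,y):\ [u],[v]\le1,\ y\le\min u\da-v\da(0)\big\}
\]
is convex and contains the origin. By \eqref{eq:modulus}, it is disjoint from the open convex set $\{(\psi,y):\|\psi\|_Z<a^{-1/2},\ y>\bar\kappa\}$. A separating hyperplane cannot be vertical, because $0$ is interior to the ball. Hence there is $K$ such that
\[
\min u\da-v\da(0)-\langle K,u-v\rangle_Z\le\bar\kappa-a^{-1/2}\|K\|_Z
\]
whenever $[u],[v]\le1$. Take $c_0=\sup_{[u]\le1}(\min u\da-\langle K,u\rangle_Z)$. The last assertion is \eqref{eq:affine} for $u=0$.
\end{proof}

\paragraph{Proof of Proposition \ref{prop:screen}.}
The pilot consists of $\lceil b^{-2\beta}\rceil$ passes over all cells. It uses $O(n/\sqrt\lambda)$ queries and gives a point $x_j$ in each cell. Let cell $j^*$ contain $x^*$. By Lemma \ref{lem:pass} for this one cell, $\E g(x_{j^*})-g_*=o(h^s)$.

Take $R$ from Lemma \ref{lem:affine} for $\eta/2$ and the range of $w$. Note that $\varepsilon=o(h)$, $h+b=o(H)$ and $H/b=O(Q)$. Call a cell \emph{interior} if its distance to the boundary is at least $Rh$. Condition on the pilot and on $\tau$. For an interior cell $j$, put
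\[
u_j(y)=\frac{f(x_j+hy)}{Lh^\beta},\quad y\in[-R,R]^d,\qquad a_j=\min_{|x|\le Rh}w(x_{j,1}+U+x).
\]
Then $[u_j]\le1$ and $u_j\da(y)=g(x_j+hy)/(Lh^s)$. The rescaled points of the $(n,w)$-sample form an $R$-grid $Z_j$ with mesh $\varepsilon/h$.

Apply Lemma \ref{lem:affine} with $Z_j$ and $a_j$ to obtain $K_j,c_{0,j},q_j$. Substitute the averaged responses for the values of $f$, and add $q_j$. This gives the observable score
\[
V_j=c_{0,j}+\langle K_j,u_j\rangle_{Z_j}+q_j+\upsilon_j .
\]
Here the noise term $\upsilon_j$ is sub-Gaussian with variance proxy at most
\[
\Big(\frac\varepsilon h\Big)^d\|K_j\|_{Z_j}^2\,\frac{\sigma^2}{L^2h^{2\beta}\,n\varepsilon^da_j}=\frac{q_j^2}{2\lambda}.
\]
Select the $2M$ interior cells with the smallest scores.

By the first inequality in \eqref{eq:affine} and the bound $q_j\le C$, for $x>0$,
\[
\PP(\min u_j\da-V_j>x)\le\PP(-\upsilon_j>q_j+x)\le e^{-\lambda}e^{-\lambda x/C}.
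\]
Let $\Xi$ be the $M$-th largest of the numbers $(\min u_j\da-V_j)_+$. Since $M\ge b^{-d}e^{-\lambda}$, Markov's inequality gives $\PP(\Xi>x)\le e^{-\lambda x/C}$. Thus $\E\Xi\to0$.

If $x^*\in\cS$, then \eqref{eq:screen} is trivial. Otherwise $x^*$ is outside the reserve, so cell $j^*$ is interior, and it was not selected. At least $M$ selected cells then satisfy
\[
\min u_j\da\le V_j+\Xi\le V_{j^*}+\Xi.
\]
Assign each of them to a block in which the minimum of $g$ over $x_j+[-Rh,Rh]^d$ is attained. A block receives at most $(3H/b)^d\le Q^{d+1}$ cells, so at least $Q^2$ blocks are used. Hence $g_*+\Delta\le Lh^s(V_{j^*}+\Xi)$. The second inequality in \eqref{eq:affine} now gives $\Delta\le\kappa Lh^s(W^{-\theta}+\zeta)$, where
\[
\zeta=\frac\eta2+\frac{g(x_{j^*})-g_*}{\kappa Lh^s}+|a_{j^*}^{-\theta}-W^{-\theta}|+\frac{|\upsilon_{j^*}|+\Xi}\kappa .
\]
(If cell $j^*$ is not interior, take $\zeta=0$.) By uniform continuity of $w$ and the bounds above, $\E\zeta\le\eta/2+o(1)$. On $\mathcal E$ we always have $\min_\cS g-g_*\le\Delta$, and \eqref{eq:screen} follows. \hfill$\square$

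\paragraph{Searching the selected cells.}
The reserve meets $O(b^{-d}/Q)$ cells. Therefore
\begin{equation}\label{eq:size}
\text{if }\lambda\le\lambda_2,\text{ then }\cS\text{ has }O(b^{-d}e^{-\lambda})\text{ cells.}
\end{equation}

If $\lambda=\lambda_1$, then $\log M=O(\lambda_2^2)$, and $\cS$ can be searched without a new batch. Take in advance a separate \emph{validation sample}, with $\lceil b^{-2\beta}\lambda_1\rceil$ passes over the cells meeting the reserve and $\lceil b^{-2\beta}\rceil$ passes over all other cells. It has size $o(n)$, and its noise is independent of $\cS$. By \eqref{eq:pass}, applied to the two parts of $\cS$, the largest error on $\cS$ has expectation $O(b^s\lambda_2)$. So the minimizer $\hat z$ of the estimates $\hat g_j$ over $\cS$ satisfies
\begin{equation}\label{eq:valid}
\E\big[g(\hat z)-\min_\cS g\big]=o(\omega(\lambda_1/n)).
\end{equation}

\paragraph{Proof of Theorem \ref{th:up}.}
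Fix a profile with $\int_0^1w<1$, and $\eta>0$. Times are rounded to integers, and batches are filled with dummy queries to make their sizes deterministic.

\emph{Simple regret.} In batch 1, screen with $(n,\lambda)=(T,\lambda_B)$. If $B=1$, finish with the validation sample.

If $B\ge2$, put $M_r=\lceil Cb^{-d}/\lambda_{B-r}\rceil$ for $r<B$, and $M_B=1$. By \eqref{eq:size}, after adding cells if necessary, $\cS$ has $M_1$ cells. Batch $r+1$ makes $\lceil b^{-2\beta}\lambda_{B-r}\rceil$ passes over the $M_r$ remaining cells and keeps $M_{r+1}$ of them. It uses $O(b^{-2\beta-d})=o(T)$ queries. Since $\log(2M_r/M_{r+1})=O(\lambda_{B-r})$, Lemma \ref{lem:pass} shows that it loses $O(b^s)=o(\varphi_T)$ in expectation. Report the point $x_j$ of the last remaining cell.

In both cases, with $D=\Delta/\varphi_T$, \eqref{eq:reserve} and \eqref{eq:screen} give
\begin{equation}\label{eq:simple}
\cR^S\le D\,\I\{D\le W^{-\theta}+\zeta\}+\zeta',\qquad \zeta,\zeta'\ge0,\quad\E\zeta\le\eta,\quad\E\zeta'\to0.
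\end{equation}

\emph{Cumulative regret.} Batch $r$ ends at $t_r$. The same reserve and the same $U$ are used throughout. Fix a small $\delta>0$ with $1/\delta$ an integer.

Batch 1 runs the strategy \eqref{eq:warm} for $\delta t_1$ steps and keeps its last estimator until time $3\delta t_1$. The expected regret up to that time is at most $C\delta^{1-\theta}\Phi_T$. From time $\delta t_1$ on, it collects the pilots for $(t_1,\lambda_1)$ and $(t_1,\mu_1)$, the validation sample for $(t_1,\lambda_1)$, and then the nested $(t_1,i\delta w)$-samples, $1\le i\le1/\delta-2$. The $i$-th sample is complete by time $(i+2)\delta t_1$.

During the period $((i+2)\delta t_1,(i+3)\delta t_1]$, $1\le i\le1/\delta-3$, report the point $\hat z$ of \eqref{eq:valid}, obtained by screening with $(t_1,\lambda_1)$ and the profile $i\delta w$. By \eqref{eq:grid}, the total expected excess over $\min_\cS g$ in these periods is $o(\Phi_T)$.

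Batch $r+1$, $1\le r<B$, forms one further period. Its family $\cS$ is obtained from batch $r$ by screening with $(t_r,\mu_r)$ and the profile $(1-2\delta)w$. With the corresponding $b$, make $m_0=\lceil b^{-2\beta}\lambda_1\rceil$ passes over $\cS$. By \eqref{eq:size} and \eqref{eq:grid}, the number of queries is
\[
O\big(t_r\lambda_2^{-1/2}\lambda_1e^{-\mu_r}\big)=O\big(t_{r+1}\lambda_2^{\theta^r-1/2}\big)=o(t_{r+1}).
\]
As $t_r=o(t_{r+1})$, the rest of the batch has room for the next pilot and the $(t_{r+1},(1-2\delta)w)$-sample.

After each pass, update the estimator by Lemma \ref{lem:pass} with $N_2=1$. The first pass costs $O(b^{-d})=o(\Phi_T)$. After $m\le m_0$ passes, the expected excess over $\min_\cS g$ is $O(b^s\sqrt{m_0/m})$. The sum of these excesses over the batch is $O(t_{r+1}b^s)=o(\Phi_T)$.

It remains to sum the right-hand sides of \eqref{eq:screen} over time. Consider the last period whose indicator equals $1$, if there is one, and let $t'$ be its end. The sum is at most $t'\Delta$. By \eqref{eq:grid}, $t'\Delta/\Phi_T$ is at most $1+o(1)$ times
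\[
(i+3)\delta\,(i\delta W)^{-\theta}+\zeta\qquad\text{or}\qquad((1-2\delta)W)^{-\theta}+\zeta,
\]
according to whether this period lies in batch 1 or not. Here $\zeta$ is the variable of that period. We have $(i+3)\delta(i\delta)^{-\theta}\le1+3\delta^{1-\theta}$, and there are at most $1/\delta+B$ periods. Consequently,
\begin{equation}\label{eq:cum}
\cR^C\le W^{-\theta}+\zeta'',\qquad\zeta''\ge0,\quad\E\zeta''\le C_w\delta^{1-\theta}+(1/\delta+B)\eta+o(1),
\end{equation}
where $C_w$ does not depend on $\delta$ or $\eta$. This expectation is made arbitrarily small by choosing first $\delta$ and then $\eta$.

\emph{Choice of the profile.} For the probability bound it suffices to treat $c\le1$. Let $0<p<c^{1/\theta}$ and $c^{-1/\theta}<a<1/p$. Choose a profile with $\int_0^1w<1$ and $\PP(W\ge a)\ge p$. Since $a^{-\theta}<c$, \eqref{eq:simple}, \eqref{eq:cum} and Markov's inequality bound the upper limit by $1-p$. Let $p\uparrow c^{1/\theta}$.

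For $\E\cR^C$, use \eqref{eq:cum} with a constant profile close to $1$. For $\E\cR^S$, take
\[
w(x)=(1-2\delta)\frac{1+\theta}\theta\,|2x-1|^{1/\theta}+\delta,\qquad x\in[0,1].
\]
Its integral is $1-\delta$, and $x\,\PP(W^{-\theta}\ge x)\le c_\delta:=\big(\theta/((1-2\delta)(1+\theta))\big)^\theta$ for all $x>0$. Splitting \eqref{eq:simple} according to whether $\zeta\le\sqrt\eta$ gives
\[
\E\cR^S\le c_\delta+\sqrt\eta+\delta^{-\theta}\sqrt\eta+\eta+o(1).
\]
Let $\eta\to0$ and then $\delta\to0$. \hfill$\square$

\section{Proof of the lower bound (Theorem \ref{th:low})}\label{app:low}

We first show that the functions in the definition of $\kappa$ can be taken compactly supported.

\begin{Lemma}\label{lem:compact}
For $0<\kappa'<\kappa$ there are compactly supported $u,v\in\cH$ with $[u],[v]<1$, $\|u-v\|\le1$ and $\inf u\da-v\da(0)\ge\kappa'$. If $\kappa'<\kappa_0$, one can take $u=0$.
\end{Lemma}

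\begin{proof}
We use the following fact, obtained by integrating along a segment:
\begin{equation}\label{eq:segment}
F\in C^1(\R^d),\ \ |\nabla F(x)|\le|x|^{\gamma-1}\ \text{for }x\ne0\quad\Longrightarrow\quad|F(x)-F(y)|\le(2/\gamma)|x-y|^\gamma.
\end{equation}
Choose $u,v\in\cH$ with $\|u-v\|\le1$ and $\inf u\da-v\da(0)>\kappa'$. After subtracting a multiple of $x^\alpha$ from both, $\inf u\da=0$. For $|x|\ge1$, their derivatives of order $i\le\ell$ are bounded by $C|x|^{\beta-i}$. Here and below, $C$ may depend on $u,v$ but not on the integer $m$.

\emph{A slow cut-off.} Let $\chi_0:\R^d\to[0,1]$ be smooth, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Put $\chi(x)=m^{-1}\sum_{i=1}^m\chi_0(2^{-i}x)$. Its derivatives of order $1\le i\le\ell+1$ are bounded by $Cm^{-1}|x|^{-i}$ and vanish outside $\{2\le|x|\le2^{m+1}\}$.

Let $\|\nu\|_1=\ell$. By the Leibniz rule and \eqref{eq:segment}, $(\chi u)^{(\nu)}-\chi u^{(\nu)}$ has $\gamma$-H\"older constant at most $C/m$. For $|x|\le|y|$ we have
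\[
|\chi(x)-\chi(y)|\le\frac Cm\sum_{i\ge1:\,2^{i+1}>|x|}\Big(\frac{|x-y|}{2^i}\Big)^\gamma\le\frac Cm\,\frac{|x-y|^\gamma}{(1+|x|)^\gamma}.
\]
Since $|u^{(\nu)}(x)|\le C(1+|x|)^\gamma$, the function $\chi u^{(\nu)}$ has $\gamma$-H\"older constant at most $1+C/m$. The same holds for $v$, so $[\chi u],[\chi v]\le1+C/m$. The Leibniz rule also gives
\begin{equation}\label{eq:defect}
(\chi u)\da(x)\ge-Cm^{-1}|x|^s\,\I\{2\le|x|\le2^{m+1}\}.
\end{equation}

\emph{A corrector.} Let $\phi_0:\R\to[0,1]$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Define $\phi_{i+1}(x)=\phi_i(x)-\phi_i(x-3\cdot2^i)$. The two terms have disjoint supports. So $|\phi_i|\le1$, $\phi_i=1$ near $0$, and $\phi_i$ is the $i$-th derivative of a compactly supported function.

Taking a tensor product, changing its sign and rescaling, we get a smooth $\Psi$ supported in the unit ball, with $\Psi\da\ge-1=\Psi\da(0)$. Near $0$, it is a polynomial of degree at most $k$. Put
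\[
\Theta(x)=\sum_{i=1}^{m+1}2^{i\beta}\Psi(2^{-i}x).
\]
The derivatives of order $\ell+1$ of the $i$-th term vanish unless $|x|\asymp2^i$. Hence those of $\Theta$ are bounded by $C|x|^{\gamma-1}$, and $[\Theta]\le C$ by \eqref{eq:segment}. Moreover,
\[
\Theta\da(x)-\Theta\da(0)=\sum_{i=1}^{m+1}2^{is}\big(\Psi\da(2^{-i}x)+1\big)\ge(|x|/2)^s\,\I\{2\le|x|\le2^{m+1}\}.
\]

Let $\tilde u=\chi u+C'\Theta/m$ and $\tilde v=\chi v+C'\Theta/m$. By \eqref{eq:defect}, for a large constant $C'$ we have $\inf\tilde u\da-\tilde v\da(0)\ge-v\da(0)>\kappa'$. Also $\|\tilde u-\tilde v\|\le1$ and $[\tilde u],[\tilde v]\le1+C/m$. Divide both functions by $1+2C/m$ and take $m$ large. If $\kappa'<\kappa_0$, start from $u=0$ and omit the corrector.
\end{proof}

\paragraph{Construction of the prior.}
Fix $u,v,\kappa'$ as in Lemma \ref{lem:compact}, numbers $a>1$ and $\eta\in(0,1)$, and a large constant $P$. Given an admissible pair $(n,\lambda)$, choose $\bar h\sim a^{-1/(2\beta+d)}h$ such that $1/(P\bar h)$ is an integer. Partition $[0,1]^d$ into $N$ cubes $A_1,\dots,A_N$ of side $P\bar h$. Then $\log N\sim\lambda_1$.

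Independently for each $j$, draw $c_j$ uniformly in the cube of side $(P-\sqrt P)\bar h$ concentric with $A_j$. Draw an independent uniform index $J\in\{1,\dots,N\}$. Put
\[
\bar f(x)=L\bar h^\beta\sum_{j=1}^Nu\Big(\frac{x-c_j}{\bar h}\Big),\qquad
f(x)=\bar f(x)+L\bar h^\beta(v-u)\Big(\frac{x-c_J}{\bar h}\Big).
\]
For large $P$, each bump is supported in its own cube, and different supports are at distance at least $\sqrt P\,\bar h/2$. Thus $[f]\le L\max([u],[v],1/2)<L$. All derivatives of order at most $\ell$ tend to zero uniformly, so $f\in\Sigma$ for large $T$. Under $f$,
\begin{equation}\label{eq:gap}
\hat z_t\notin A_J\quad\Longrightarrow\quad\rho_t\ge\kappa'L\bar h^s\sim\frac{\kappa'}\kappa\,a^{-\theta}\omega(\lambda/n).
\end{equation}

Fix a strategy. Let $\PP$ and $\bar\PP$ be the joint laws of the prior variables, $\tau$ and the data, when the data are generated by $f$ and by $\bar f$, respectively. Let $\mathcal F_t$ be generated by the prior variables, $\tau$ and the first $t$ observations. Put
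\[
I(t)=\frac1{2\sigma^2}\sum_{i\le t}(f-\bar f)^2(X_i).
\]
We use four facts, each uniform in the strategy.

(a) The density of $c_J$ is at most $(1-P^{-1/2})^{-d}$. For a fixed list of at most $n$ query points, the mean of the corresponding sum $I$ over $(J,c_J)$ is therefore at most $(1+\eta)\lambda/a$, for large $P$ and $T$. So this sum exceeds $(1-\eta)\lambda$ with probability at most
\[
p:=\frac{1+\eta}{(1-\eta)a}.
\]

(b) Let $S\le T$ be a stopping time, and let $E\in\mathcal F_S$ be an event on which $I(S)\le(1-\eta)y$. Then
\[
\PP(E)\le e^{(1-\eta^2)y}\,\bar\PP(E)+e^{-\eta^2(1-\eta)y/4}.
\]
Indeed, the log-likelihood ratio is $I(t)+\mathcal M_t$, where $\exp(x\mathcal M_t-x^2I(t))$ is a $\PP$-martingale for every $x$. Taking $x=\eta/2$ bounds the probability of $E\cap\{\mathcal M_S>\eta(1-\eta)y\}$ by the second term. On the rest of $E$, the likelihood ratio is at most $e^{(1-\eta^2)y}$.

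(c) Under $\bar\PP$, the index $J$ is independent of $\tau$ and the data. Hence $\bar\E I(t)\le C\bar h^{2\beta}t/N\le C\lambda t/n$.

(d) For the same reason, $\bar\PP(\hat z_t\in A_J)=1/N$. Since $\log N\sim\lambda_1$, (b) gives
\[
\max_{t\le T}\PP\big(\hat z_t\in A_J,\ I(t)\le(1-\eta)\lambda_1\big)\to0.
\]

\paragraph{Proof of \eqref{eq:lowS}.}
Take $(n,\lambda)=(T,\lambda_B)$ and $G_r=\{I(T_r)\le(1-\eta)\lambda_{B+1-r}\}$. The queries of batch 1 depend only on $\tau$, so $\PP(G_1)\ge1-p$ by (a).

For $r<B$, the queries of batch $r+1$ are known at time $T_r$. Hence $G_r\setminus G_{r+1}\in\mathcal F_{T_r}$. By (b), (c) and Markov's inequality,
\[
\PP(G_r\setminus G_{r+1})\le\lambda_{B-r}^{1-\eta^2}\,\frac{C\lambda_B}{\lambda_{B-r}}+o(1)=o(1),
\]
because $\lambda_{B-r}\ge e^{\lambda_B}$. So $\PP(G_B)\ge1-p-o(1)$, and (d) gives $\PP(\hat z_T\notin A_J)\ge1-p-o(1)$.

Choose $a<c^{-1/\theta}$ and then $\kappa'$ with $(\kappa'/\kappa)a^{-\theta}>c$. By \eqref{eq:gap}, the lower limit in \eqref{eq:lowS} is at least $1-p$. Let $\eta\to0$ and $a\uparrow c^{-1/\theta}$.

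\paragraph{Proof of \eqref{eq:lowC} and \eqref{eq:lowA}.}
Since $T_B=t_B$, the events
\[
E_r=\{T_i<t_i\text{ for }1\le i\le r,\ \ T_{r+1}\ge t_{r+1}\},\qquad0\le r<B,
\]
form a partition. For \eqref{eq:lowC}, the $T_i$ are deterministic. We choose the $r$ for which $E_r$ holds, and put $\pi=1$. For \eqref{eq:lowA}, we take $u=0$, so that $\bar f=0$ whatever $(n,\lambda)$ is. We then choose $r$ such that $\pi:=\bar\PP(E_r)\ge1/B$.

Use the prior with $(n,\lambda)=(t_1,\lambda_1)$ if $r=0$, and with $(n,\lambda)=(t_r,\mu_r)$ if $r\ge1$. We claim that
\begin{equation}\label{eq:claim}
\PP\big(I(t_{r+1})\le(1-\eta)\lambda_1\big)\ge(1-p)\pi-o(1).
\end{equation}
For $r=0$ this follows from (a), because $E_0$ and the queries of batch 1 depend only on $\tau$. Let $r\ge1$, and put
\[
G=\{T_i<t_i\text{ for }1\le i\le r,\ \ I(T_r)\le(1-\eta)\mu_r\}.
\]
This event belongs to both $\mathcal F_{t_{r-1}}$ and $\mathcal F_{T_{r-1}}$.

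\emph{Step 1: batch $r$ cannot be aimed at $c_J$.} Add to the prior a variable $c'$ which, given $J$, is an independent copy of $c_J$. Let $\PP'$ be the law under which the data are generated by $\bar f$ with $c_J$ replaced by $c'$. This function is independent of $(J,c_J)$, and hence so are $\tau$ and the data jointly. By (a),
\begin{equation}\label{eq:ref}
\PP'(G\cap E_r)\ge(1-p)\PP'(E_r)=(1-p)\pi.
\end{equation}
The function differs from $f$ only on $A_J$, by at most $C\bar h^\beta$. The Kullback--Leibler divergence $\mathrm{KL}(\PP',\PP)$ on $\mathcal F_{t_{r-1}}$, which is an expectation under $\PP'$, is thus at most
\[
C\bar h^{2\beta}t_{r-1}/N\le C\mu_rt_{r-1}/t_r\to0.
\]
By Pinsker's inequality, the total variation distance on $\mathcal F_{t_{r-1}}$ tends to zero. For deterministic batch sizes, this and \eqref{eq:ref} give
\begin{equation}\label{eq:step1}
\PP(G\cap E_r)\ge(1-p)\pi-o(1).
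\end{equation}

In the setting of \eqref{eq:lowA} we have $\PP'=\bar\PP$, but $E_r$ may also depend on the responses in batch $r$. Let $\Lambda'$ and $\Lambda''$ be the likelihood ratios of the first $r-1$ batches and of batch $r$. Then $\PP(G\cap E_r)=\bar\E[\I_{G\cap E_r}\Lambda'\Lambda'']$. By the total variation bound,
\[
\bar\E\big[\I_G|\Lambda'-1|\Lambda''\big]=\bar\E\big[\I_G|\Lambda'-1|\big]\to0.
\]
Write $G^{(j)}$ and $\Lambda''_j$ for $G$ and $\Lambda''$ with $J$ set to $j$. Condition on the centers, $\tau$ and the first $r-1$ batches. Under $\bar\PP$, the variables $\I_{G^{(j)}}(\Lambda''_j-1)$ are then independent, because the $A_j$ are disjoint. They are centered, with variances at most $e^{2\mu_r}$. Therefore
\[
\big|\bar\E[\I_{G\cap E_r}(\Lambda''-1)]\big|\le\bar\E\Big|\frac1N\sum_j\I_{G^{(j)}}(\Lambda_j''-1)\Big|\le\frac{e^{\mu_r}}{\sqrt N}\to0.
\]
With \eqref{eq:ref}, this proves \eqref{eq:step1} in this setting too.

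\emph{Step 2: batch $r+1$ collects too little information.} The event
\[
E=G\cap E_r\cap\{I(t_{r+1})>(1-\eta)\lambda_1\}
\]
is in $\mathcal F_{T_r}$, since on $E_r$ the first $t_{r+1}$ queries are known at time $T_r$. By (c) and \eqref{eq:grid},
\[
\bar\PP(E)\le\frac{C\mu_rt_{r+1}}{t_r\lambda_1}=\lambda_1^{\theta^r-1+o(1)}=e^{-(1+o(1))\mu_r}.
\]
Fact (b) with $y=\mu_r$ gives $\PP(E)\to0$. Together with \eqref{eq:step1}, this proves \eqref{eq:claim}.

\emph{Conclusion.} As $I$ is nondecreasing, (d) gives
\[
\E\Big[\I\{I(t_{r+1})\le(1-\eta)\lambda_1\}\sum_{t\le t_{r+1}}\I\{\hat z_t\in A_J\}\Big]=o(t_{r+1}).
\]
By Markov's inequality, \eqref{eq:claim}, \eqref{eq:gap} and \eqref{eq:grid}, with probability at least $(1-p)\pi-o(1)$,
\[
\sum_{t\le T}\rho_t\ge(1-o(1))\,\frac{\kappa'}\kappa\,a^{-\theta}\,t_{r+1}\omega(\lambda/n)=(1-o(1))\,\frac{\kappa'}\kappa\,a^{-\theta}\Phi_T.
\]
The index $r$ takes finitely many values, so these estimates are uniform in the strategy. Choose $a<c^{-1/\theta}$. Take $\kappa'$ close to $\kappa$ for \eqref{eq:lowC}, and close to $\kappa_0$ for \eqref{eq:lowA}. Finally let $\eta\to0$ and $a\uparrow c^{-1/\theta}$. \hfill$\square$

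\section{Proof of Proposition \ref{prop:kappa} (the constant)}

Let $\psi\in\cH$ and $\|\psi\|\le1$. On any unit cube, $\psi$ is within a constant of its Taylor polynomial at the center. By equivalence of norms on polynomials, the derivatives of $\psi$ of order at most $\ell$ are uniformly bounded on $\R^d$. Thus $\kappa_0<\infty$. A small smooth bump shows that $\kappa_0>0$, and the choice $u=0$, $v=-\psi$ gives $\kappa\ge\kappa_0$. Next, for $u,v$ as in the definition of $\kappa$, we have $(u-v)/2\in\cH$, so
\[
\inf u\da-v\da(0)\le(u-v)\da(0)\le2\kappa_0(1/2)^{2\theta}.
\]

Let $s>2$, so that $k+2\le\ell$. Take $\psi\in\cH$ with $\|\psi\|\le1/2$. The second derivatives of $\psi\da$ are bounded. Hence, for some $C$,
\[
\psi\da(x)+C|x|^2-x^\top\nabla\psi\da(0)\ge\psi\da(0),\qquad x\in\R^d.
\]
Choose a polynomial $F$ of degree at most $k+2$ with $F\da(x)=C|x|^2-x^\top\nabla\psi\da(0)$. The functions $u=F+\psi$ and $v=F-\psi$ belong to $\cH$. They satisfy $\|u-v\|\le1$ and $\inf u\da-v\da(0)=2\psi\da(0)$. Taking the supremum over $\psi$ gives $\kappa\ge2^{1-2\theta}\kappa_0$.

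Let $\beta\le1$, so that $k=0$. If $a=\inf u-v(0)>0$, then $u(x)-v(x)\ge a-|x|^\beta$. Therefore
\[
1\ge\int(a-|x|^\beta)_+^2\,dx=a^{1/\theta}\,\frac{2\beta^2\,\mathrm{vol}(\mathbb B_d)}{(\beta+d)(2\beta+d)}.
\]
The largest $a$ allowed by this inequality is attained by $u=0$ and $v(x)=-(a-|x|^\beta)_+$. \hfill$\square$

\end{document}
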